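# Optimal incomplete stepped wedge designs when the intra-cluster correlation decays

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background*

An incomplete stepped wedge trial visits each cluster in only some periods. The design that needs the fewest visits is known for two periods. In longer trials the correlation within a cluster is expected to decay over time, and the pattern of decay is seldom known in advance.

*Methods*

We optimise over all complete and incomplete sequences with unidirectional cross-over, for any number of periods, allowing allocation in any ratios. We assume a constant treatment effect and categorical period effects. The correlation may be any mixture of geometric decays, which includes the block-exchangeable and discrete-time decay models.

*Results*

Suppose visits are of equal size and are the only cost. If the correlation between consecutive cluster-period means is at most 0.728, the unique optimal design is an explicit weighted staircase that does not depend on any correlation at a longer lag. For each number of periods we find the exact threshold up to which this staircase is optimal under every pattern of decay, and we extend the result to visits of freely chosen size with a cost per participant. For discrete-time decay with freely chosen sizes we also allow a cost per cluster, and give a necessary and sufficient condition for the staircase to be optimal. With equal-sized visits, very high correlations and enough periods, by contrast, optimal designs can need arbitrarily many visits to one cluster.

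*Conclusions*

Below the threshold, the lag-one correlation is all we need to know about the decay in order to design a trial with the fewest visits.

***Keywords:*** cluster randomised, correlation decay, incomplete design, optimal design, staircase, stepped wedge

## Background

In a stepped wedge trial, clusters move from control to intervention at randomised times. Optimal complete designs, which observe every cluster in every period, are known under an exchangeable correlation.[1,2] But cluster-periods differ greatly in the information they carry. The most informative lie next to the cross-over, or in the far corners of the design (the "hot-spots").[3] This has encouraged incomplete designs such as the dog-leg[4] and the staircase.[5]

Hooper and Girling[6] asked which incomplete design achieves given precision with the fewest cluster-periods of data collection, which we call *visits*. They solved the two-period problem: a dog-leg is optimal until the correlation between cluster-period means reaches $\sqrt3/2$. For more periods, under an exchangeable correlation, they conjectured a staircase below some cut-off and a staircase with hot-spots above it. Neither design visits a cluster more than twice.

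Exchangeability is no restriction with two periods, but it is a strong one with more, and decay can change sample size requirements substantially.[7] Hooper and Girling suggested, on qualitative grounds, that decay would raise their cut-off, for which they had no formula. They also asked what happens if the size of a visit can vary, or if clusters and participants have costs of their own.

Work on incomplete designs under decay has relied on numerical searches,[8–11] or has fixed the shape of the design in advance. Pain and Singh,[12] for example, optimise the allocation of clusters within a given staircase. We know of no proof that a multi-period design is optimal among all incomplete designs when the correlation decays. In this article we give such a proof, simultaneously for all the usual models of decay, and identify the limits of the result.

### *Motivating example*

Hooper and Girling consider a school breakfast trial over two academic years, with 50 children assessed at each school visit and a correlation of 0.404 between a school's means in the two years.[6] Suppose four years were available. A pilot study might tell us the correlation between consecutive years, but hardly the correlation between years that are two or three apart. Which schools should be visited when, and does the answer depend on the correlations we do not know?

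## Optimal designs under decaying correlation

### *Statistical model*

There are $T\ge2$ periods. A sequence $\boldsymbol s=(s_1,\dots,s_T)$ has entries 0 (control visit), 1 (intervention visit) or X (no visit), and no 0 follows a 1. We allocate $n_{\boldsymbol s}$ independent clusters to $\boldsymbol s$, and sample $m_{\boldsymbol st}$ participants at a visit in period $t$. The resulting cluster-period mean is

$$\bar Y_t=\beta_t+\theta s_t+\sigma U_t+\bar e_t .$$

Here $\beta_t$ is a fixed period effect and $\theta$ is the treatment effect. The sampling errors $\bar e_t$ are independent of each other and of the cluster effects $U_t$, and have variance $\sigma_e^2/m_{\boldsymbol st}$. The $U_t$ have mean 0, variance 1 and correlation $\rho_h$ at lag $h$.

We call the correlation *decaying* if, for some probability distribution $\pi$ on $[0,1]$,

$$\rho_h=\int r^h\,d\pi(r),\qquad h\ge1. \tag{1}$$

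This includes exchangeable correlation ($\rho_h$ constant), discrete-time decay ($\rho_h=\kappa r^h$), and any sum of persistent, geometrically decaying and independent components. We write $\rho=\rho_1$ and assume $0<\rho<1$.

### *The optimisation problem*

Each cluster costs $c\ge0$, each visit $v\ge0$ and each participant $p$, with $c+v>0$. Write $C_k=c+vk$. A design is *optimal* if it minimises the variance of the best linear unbiased estimator $\hat\theta$ for a given budget $B$. Numbers of clusters and participants are treated as continuous. We consider two problems.

1. In the **fixed-size problem**, which is that of Hooper and Girling, all visits have the same size and $B$ is the number of visits. We absorb the sampling error into $U_t$ and set $\sigma_e=p=c=0$ and $v=1$. Then $\sigma^2$ and $\rho_h$ are the variance and correlations of the cluster-period means themselves. Closed cohorts are covered whenever these correlations satisfy (1).
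2. In the **free-size problem**, $\sigma_e,p>0$ and the $m_{\boldsymbol st}$ are part of the design, with no upper limit.

Put $\lambda=\sigma_e\sqrt p/\sigma$, so that $\lambda=0$ in the fixed-size problem.

Consider an estimator with coefficients $x_{\boldsymbol st}$ on the sequence-period means. It is unbiased when the coefficients sum to 0 in each period and to 1 over intervention visits. Let $\boldsymbol s$ have $k(\boldsymbol s)$ visits, at which the $U_t$ have correlation matrix $R_{\boldsymbol s}$. As in earlier work,[6,11] the Cauchy–Schwarz inequality gives

$$B\operatorname{var}\hat\theta\ \ge\ \sigma^2L(x)^2,\qquad L(x)=\sum_{\boldsymbol s}\Big\{\sqrt{C_{k(\boldsymbol s)}\,x_{\boldsymbol s}^\top R_{\boldsymbol s}x_{\boldsymbol s}}+\lambda\|x_{\boldsymbol s}\|_1\Big\}. \tag{2}$$

Equality holds when, with a common constant of proportionality,

$$n_{\boldsymbol s}\propto\sigma\sqrt{x_{\boldsymbol s}^\top R_{\boldsymbol s}x_{\boldsymbol s}/C_{k(\boldsymbol s)}},\qquad n_{\boldsymbol s}m_{\boldsymbol st}\propto\sigma_e|x_{\boldsymbol st}|/\sqrt p. \tag{3}$$

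The second relation applies only to the free-size problem. Our task is therefore to minimise $L$.

### *The weighted staircase*

Given a number $\Delta$, consider the recursion

$$a_1=\sqrt{C_1},\qquad b_t=a_t-\Delta,\qquad a_{t+1}=\rho b_t+\sqrt{(1-\rho^2)(C_2-b_t^2)}. \tag{4}$$

Exactly one $\Delta>\sqrt{2C_2(1-\rho)}$ gives $b_T=-\sqrt{C_1}$. It can be found by bisection, and from now on $\Delta$ denotes this value. Define positive weights $w_1,\dots,w_T$, summing to 1, by

$$w_{t+1}/w_t=\sqrt{(C_2-b_t^2)/(C_2-a_{t+1}^2)}.$$

The *weighted staircase* uses the sequences that Hooper and Girling conjectured for low exchangeable correlations:

- $(1,\mathrm X,\dots,\mathrm X)$ and $(\mathrm X,\dots,\mathrm X,0)$;
- for each $t<T$, a control visit in period $t$ and an intervention visit in period $t+1$.

Each period thus has one intervention mean and one control mean. We give them coefficients $w_t$ and $-w_t$, and allocate by (3). This is the best linear unbiased estimator for the design, and

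$$\operatorname{var}\hat\theta=\sigma^2(\Delta+2\lambda)^2/B. \tag{5}$$

The design, estimator and variance involve the correlation function only through $\rho$. Proofs of these facts and of the theorems below are in the Appendix.

### *Solution for any pattern of decay*

**Theorem 1.** *Consider either problem, with no cost per cluster ($c=0$) and with the visit as the unit of cost ($v=1$).*

*(a) If*

$$\Delta+2\lambda\ \ge\ 1+\rho-\sqrt{1-\rho^2}, \tag{6}$$

*the weighted staircase is optimal under every decaying correlation with lag-one value $\rho$. In the fixed-size problem it is the only optimal design when (6) is strict.*

*(b) If (6) fails, the weighted staircase is not optimal under the exchangeable correlation $\rho_h=\rho$.*

*(c) Whether or not (6) holds, under every decaying correlation the variance (5) is the least attainable by any design with an unbiased linear estimator whose coefficients are non-negative at intervention visits and non-positive at control visits. Without this restriction on signs, every design satisfies*

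$$\operatorname{var}\hat\theta\ge\sigma^2\big(2\sqrt{1-\rho}+2\lambda\big)^2/B,$$

*while the staircase has $\Delta\le2\sqrt{1-\rho}+2/T$.*

In the fixed-size problem, (6) says that $\rho$ is at most a threshold $\rho_T^*$ (Table 1). As $T$ grows, the threshold decreases to the root $0.728\ldots$ of $2\sqrt{1-\rho}=1+\rho-\sqrt{1-\rho^2}$. For $T=2$ we have $\Delta=1+\sqrt{1-\rho}$, and we recover the dog-leg and the threshold $\sqrt3/2$. In the free-size problem, (6) holds for every $\rho$ and $T$ once $\lambda\ge1$.

**Table 1.** *Largest lag-one correlation at which the weighted staircase solves the fixed-size problem under every decaying correlation.*

| $T$ | 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $\rho_T^*$ | 0.866 | 0.815 | 0.790 | 0.776 | 0.749 | 0.728 |

### *Solution with a cost for every cluster*

In the free-size problem, the usual discrete-time decay model[7] is $\rho_h=\rho^h$. For this model we can treat all three costs together.

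**Theorem 2.** *Suppose $\rho_h=\rho^h$, in either problem, and put $g_h=\sqrt{v(1-\rho^{2h})}$. The weighted staircase is optimal if and only if*

$$-2\lambda-g_h\ \le\ a_{t+h}-\rho^ha_t\ \le\ g_h\qquad\text{for all }1\le t<t+h\le T. \tag{7}$$

*In particular, it is optimal whenever*

$$c+v\le\lambda^2\qquad\text{and}\qquad 1-\rho\le1/\max(T-1,6). \tag{8}$$

### *Very high correlations*

One might expect that hot-spot sequences with two visits would complete the solution above the threshold, as conjectured for exchangeable correlation. Under decay this is false, and no other bound on the number of visits will do.

**Theorem 3.** *Consider the fixed-size problem.*

*(a) For each $T\ge4$, if $\rho_h=\rho^h$ and $\rho$ is close enough to 1, every optimal design visits some clusters at least three times.*

*(b) For every $K$ there are a number of periods $T$ and a discrete-time decay correlation $\rho_h=\kappa r^h$ for which every optimal design visits some clusters more than $K$ times.*

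## Discussion

### *Optimal designs under decaying correlation*

The staircase's variance plainly depends only on the lag-one correlation. The substance of Theorem 1 is that, below the threshold, even an investigator who knew the whole correlation function could do no better. The theorem gives a precise form to Hooper and Girling's suggestion about decay: if the staircase is optimal under exchangeability, no decay with the same lag-one correlation can displace it. The lower branch of their conjecture is the special case of constant $\rho_h$.

Decay can strictly extend the staircase's range. In the fixed-size problem with $T=3$ and $\rho=\sqrt3/2$, we find $(a_1,a_2,a_3)\approx(1,0.574,0.149)$, which satisfies (7). So the staircase is optimal if $\rho_h=\rho^h$, although $\rho$ exceeds the exchangeable threshold of 0.815.

Theorem 2 shows that two visits can be enough even when clusters are expensive and visits are free. Suppose the within-period intra-cluster correlation is 0.02, so that $\lambda^2=49p$, and the cluster autocorrelation is 0.9. By (8), the staircase solves the free-size problem for up to 11 periods, provided a cluster and one visit together cost no more than 49 participants.

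### *Motivating example*

With $T=4$ and $\rho=0.404$ we obtain $\Delta^2=2.737$ and the design in Table 2. It is optimal whatever the decay at longer lags, within the class (1).

The two-year 1:1:1 dog-leg has $B\operatorname{var}\hat\theta/\sigma^2=3.192$ and needs 84 school visits.[6] The four-year staircase matches its precision with about 72. By Theorem 1(c), no trial of any length could match it with 62 or fewer.

**Table 2.** *Optimal four-period design for $\rho=0.404$.*

| Sequence | Proportion of schools | Estimator coefficients |
|---|---|---|
| (1, X, X, X) | 0.221 | 0.234 |
| (0, 1, X, X) | 0.183 | −0.234, 0.266 |
| (X, 0, 1, X) | 0.193 | −0.266, 0.266 |
| (X, X, 0, 1) | 0.183 | −0.266, 0.234 |
| (X, X, X, 0) | 0.221 | −0.234 |

### *Further reflections*

We have not identified the optimum where the staircase fails, and we do not address the upper branch of the exchangeable conjecture. Theorem 3 shows that a general answer must involve long sequences, but it makes no claim that they bring a large gain. The exact threshold for an individual correlation function that is neither exchangeable nor purely geometric remains open.

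The free-size results assume that clusters can supply the participants required by (3). If they cannot, the optimal variances given here are lower bounds. Finally, a staircase observes only the first period after cross-over, so it is unsuitable when the aim is to study an effect that develops with exposure.

## Appendix: Proofs

Write $\varepsilon=1-\rho$. For a vector $z$ with one entry per visit, put

$$Q(z)=z^\top R^{-1}z=\max_x\,(2x^\top z-x^\top Rx). \tag{A1}$$

Thus $Q$ is jointly convex in $z$ and $R$, and $(x^\top z)^2\le Q(z)\,x^\top Rx$. For two visits with correlation $\rho$, $Q$ is

$$q(b,a)=b^2+\frac{(a-\rho b)^2}{1-\rho^2}=\frac{(a+b)^2}{2(1+\rho)}+\frac{(a-b)^2}{2\varepsilon}.$$

### *A.1 Construction of the staircase*

Write the last equation of (4) as $a_{t+1}=F(b_t)$, so that $q(b,F(b))=C_2$. Put $\Delta_\infty=\sqrt{2C_2\varepsilon}$. On $[-\sqrt{C_1},\rho\sqrt{C_2}]$ the function $F$ is increasing and $F(b)-b\le\Delta_\infty$, with equality at $b=-\Delta_\infty/2$. Extend $F$ to the left of this interval with slope 1.

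For $\Delta\ge\Delta_\infty$ we have $b_1\le\sqrt{C_2}(1-\sqrt{2\varepsilon})<\rho\sqrt{C_2}$ and

$$b_t-b_{t+1}\ge\Delta-\Delta_\infty. \tag{A2}$$

So $b_T$ is a continuous function of $\Delta$ that decreases strictly to $-\infty$. At $\Delta=\Delta_\infty$, induction gives $b_t\ge-\Delta_\infty/2>-\sqrt{C_1}$. Hence the required $\Delta$ exists and is unique. Both $a_t$ and $b_t$ are then strictly decreasing and lie in $[-\sqrt{C_1},\sqrt{C_1}]$.

Each pair $(b,a)=(b_t,a_{t+1})$ satisfies

$$a-\rho b=\sqrt{(1-\rho^2)(C_2-b^2)}>0,\qquad \rho a-b=\sqrt{(1-\rho^2)(C_2-a^2)}>0.$$

These relations are unchanged by $(b,a)\mapsto(-a,-b)$. It follows that $-b_T,\dots,-b_1$ obeys the same recursion as $a_1,\dots,a_T$, from the same start. This gives the centrosymmetry $b_t=-a_{T+1-t}$, so statements about intervention visits have mirror images for control visits, with time and signs reversed.

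Let the *edge vector* of a sequence have entry $a_t$ at an intervention visit in period $t$, and $b_t$ at a control visit. The relations above show that each staircase sequence, with edge vector $z$, satisfies

$$Q(z)=C_k,\qquad x_{\boldsymbol s}\text{ is a positive multiple of }R^{-1}z. \tag{A3}$$

Therefore the staircase has $L=\sum_tw_t(a_t-b_t)+2\lambda=\Delta+2\lambda$.

### *A.2 A test for optimality*

The following is a form of Elfving's criterion,[13–15] adapted to our costs. Give an intervention visit in period $t$ the *band* $[a_t,a_t+2\lambda]$, and a control visit the band $[b_t-2\lambda,b_t]$. A sequence with $k$ visits *passes* if some $z$ with entries in these bands has $Q(z)\le C_k$.

**Lemma 1.** *The weighted staircase is optimal if and only if every sequence passes.*

*Proof.* Let $z^\circ_{\boldsymbol s}$ be the vector of band centres. In each period the two centres differ by $\Delta+2\lambda$, so unbiasedness gives $\sum_{\boldsymbol s}x_{\boldsymbol s}^\top z^\circ_{\boldsymbol s}=\Delta+2\lambda$. If a sequence passes, then for every $x$,

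$$x^\top z^\circ\le x^\top z+\lambda\|x\|_1\le\sqrt{C_k\,x^\top Rx}+\lambda\|x\|_1. \tag{A4}$$

Hence $L\ge\Delta+2\lambda$ for any design whose sequences all pass. This proves sufficiency. It also proves (5), since the staircase sequences pass.

If a sequence fails, its box of bands is disjoint from the ellipsoid $Q\le C_k$. A separating hyperplane gives an $x$ for which the first expression in (A4) exceeds the last. Add this sequence to the staircase with coefficients $\eta x$, and subtract each $\eta x_t$ from the staircase coefficient for the same period and condition. Unbiasedness is preserved. By (A3), the gradient of $L$ in the staircase coefficients consists of the band centres. So $L$ decreases for small $\eta>0$. ∎

### *A.3 Two preliminary inequalities*

In A.3–A.5 we have $C_k=k$. Call $[b,a]\subseteq[-1,1]$ *short* if $q(b,a)\le2$. By convexity, $q\le2$ for any two points of a short interval.

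**Lemma 2.** *If $R$ is exchangeable with correlation $\rho$, and the $k$ entries of $z$ lie in a short interval, then $Q(z)\le k$.*

*Proof.* Assume $k\ge2$. By convexity we may suppose that $z$ takes only the values $b\le a$, where $(b,a)$ is an extreme point of $\{|a|\le1,\ |b|\le1,\ q\le2\}$. The points $\pm(1,1)$ give $Q=k/\{1+(k-1)\rho\}\le k$. The others have $q=2$, so

$$\tfrac12(a+b)=\sqrt{1+\rho}\,\sin\phi,\qquad\tfrac12(a-b)=\sqrt\varepsilon\cos\phi,\qquad|\phi|\le90^\circ.$$

Write $\rho=\sin\psi$ with $\psi$ acute. Then $\max(|a|,|b|)=\sqrt2\sin(|\phi|+45^\circ-\psi/2)\le1$ forces $|\phi|\le\psi/2$. With $y=\tan\phi$, this gives

$$2|y|\sqrt{1-\rho^2}\le2\tan(\psi/2)\cos\psi\le\rho .$$

Let $ku$ be the number of $a$'s in $z$ minus the number of $b$'s. Then

$$\frac{Q(z)}k=\cos^2\phi\left\{1-u^2+\frac{(y\sqrt{1+\rho}+u\sqrt\varepsilon)^2}{1+(k-1)\rho}\right\}.$$

This is at most 1 exactly when $2yu\sqrt{1-\rho^2}\le\rho\{(k-2)y^2+ku^2\}$. The left side is at most $\rho|u|$, and $|u|\le ku^2$ because $ku$ is an integer. ∎

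Suppose the gaps between consecutive visits are cut at random, not necessarily independently, each with probability at least $\varepsilon$. If $R_{ij}$ is the probability of no cut between visits $i$ and $j$, call $R$ a *cut matrix*. Every decaying correlation gives cut matrices: draw $r$ from $\pi$, then cut gaps independently, a gap of length $h$ with probability $1-r^h$.

**Lemma 3.** *Let $R$ be a cut matrix and let the entries of $z$ lie in a short interval. If $x$ changes sign at most once, then $(x^\top z)^2\le k\,x^\top Rx$.*

*Proof.* If $x$ has one sign, then $x^\top Rx\ge x^\top x$ and the claim follows from $z^\top z\le k$. Otherwise take a gap that separates the signs. It is uncut with some probability $\rho'\le\rho$. Let $S$ be the maximal uncut run of visits spanning this gap, with $S$ empty if the gap is cut.

Define $R'_{ii}=1$ and $R'_{ij}=\Pr(i,j\in S)$ for $i\ne j$. Then $R'_{ij}\le R_{ij}$, with equality for visits on opposite sides of the gap. Hence $x^\top Rx\ge x^\top R'x$.

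Since $\rho'\le\rho$, $R'$ is an average of the identity and of correlation matrices that are exchangeable, with correlation $\rho$, on one run and have no other correlations. For each such matrix $R''$, Lemma 2 gives $Q(z)\le k$, and so $(x^\top z)^2\le k\,x^\top R''x$. Averaging completes the proof. ∎

### *A.4 The main inequality*

Put

$$\ell=\max\big\{2\sqrt\varepsilon-1,\ \rho-\sqrt{1-\rho^2}\big\}.$$

Then $0<\ell<1$, and $[\ell,1]$ is short. Call a vector $z$, indexed by the visits of a sequence, *admissible* if:

- all its entries lie in one short interval;
- its intervention entries are either constant, or non-increasing and in $[\ell,1]$;
- its control entries are either constant, or non-increasing and in $[-1,-\ell]$.

Subvectors of admissible vectors are admissible. Let *outward* mean forwards in time for intervention visits and backwards for control visits. If $z_i$ lies outward of $z_j$ under the same condition, then

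$$|z_i-\rho z_j|\le\sqrt{1-\rho^2}. \tag{A5}$$

Indeed, for intervention visits $z_i-\rho z_j$ either equals $\varepsilon z_j$ or lies in $[\ell-\rho,\varepsilon]$.

**Proposition.** *Under every decaying correlation with lag-one value $\rho$, every admissible $z$ with $k$ entries has $Q(z)\le k$.*

We prove this first for a special family of matrices, then for chains of them, and finally show that every decaying correlation is an average of such structures. Call $R$ *basic* if, for some $r\in[0,\rho]$ and $r_1,\dots,r_{k-1}\in[0,r]$,

$$R=\alpha\mathbf 1\mathbf 1^\top+(1-\alpha)A,\qquad\alpha=\frac{\rho-r}{1-r},$$

where $A$ is the Markov correlation matrix with $A_{ij}=r_i\cdots r_{j-1}$ for $i<j$. Note that $(1-\alpha)(1-r)=\varepsilon$. Basic matrices are cut matrices, and their principal submatrices are basic.

**Step 1: basic matrices with $\rho\le\frac12$.** The tridiagonal matrix $A^{-1}$ has non-positive off-diagonal entries and non-negative row sums. By the Sherman–Morrison formula, so has $R^{-1}$. The best linear prediction $\hat z_i$ of entry $i$ from the others therefore has non-negative weights, with sum $W\le1$. Its error variance is $V_i\ge1-\rho W$.

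Let $x=R^{-1}z$, so that $x_i=(z_i-\hat z_i)/V_i$. Deleting visit $i$ reduces $Q$ by $(z_i-\hat z_i)^2/V_i$. By induction on $k$, we may assume that all these reductions exceed 1.

If $z_i$ is within $\sqrt\varepsilon$ of the largest entry, then

$$\hat z_i-z_i\le W\sqrt\varepsilon+(1-W)\le\sqrt{W\varepsilon+1-W}\le\sqrt{V_i},$$

so we must have $x_i>0$. Likewise $x_i<0$ if $z_i$ is within $\sqrt\varepsilon$ of the smallest entry. The entries under one condition have range at most $1-\ell\le2-2\sqrt\varepsilon\le\sqrt\varepsilon$. So $x$ is positive under one condition and negative under the other. Lemma 3 gives $Q^2=(x^\top z)^2\le k\,x^\top Rx=kQ$.

**Step 2: basic matrices with $\rho>\frac12$.** For $k\le2$, $R$ is an average of the identity and the exchangeable matrix, so Lemma 2 suffices. Let $k\ge3$. Since $R$ is affine in each $r_i$, we may assume that each $r_i$ is 0 or $r$. Call gap $i$ *linked* if $r_i>0$. Linked gaps join the visits into runs, which are independent under $A$.

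Let the short interval be $[\mu-d,\mu+d]$, and put $\zeta=\mu^2/(1+\rho)$ and $f=\mu/\rho$. Then $d^2/\varepsilon\le1-\zeta$. Splitting the maximum in (A1) into two gives

$$Q(z)\le\alpha f^2+\frac{(z-\alpha f\mathbf 1)^\top A^{-1}(z-\alpha f\mathbf 1)}{1-\alpha}. \tag{A6}$$

Choose a *root pair* of visits as follows. If the gap at the cross-over is linked, take its two ends. Otherwise, if some run has at least two visits, take its first two in the outward direction. If no gap is linked, take any two visits.

By successive conditioning outward, the right side of (A6) is a root term, in which we include $\alpha f^2$, plus one term for each other visit. These other terms are of two kinds.

- A visit that starts a run contributes $(z_i-\alpha f)^2/(1-\alpha)$. This is a convex function of $\alpha\in[0,\rho]$. It is at most 1 at $\alpha=0$ and at most $1-\zeta$ at $\alpha=\rho$. So it is at most $1-\zeta\alpha/\rho$.
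- A visit that follows a neighbour $j$, necessarily under the same condition, contributes
$$\frac{\{z_i-rz_j-(\rho-r)f\}^2}{\varepsilon(1+r)}.$$
This is a convex function of $r\in[0,\rho]$. It is at most $1-\zeta$ at $r=0$ and, by (A5), at most 1 at $r=\rho$. So it is at most $1-\gamma\zeta$, where $\gamma=(\rho-r)/\rho\le\alpha/\rho$.

Let the root entries be $z'$ and $z''$. At $\alpha=\rho$, $r=0$, the root term is

$$\Gamma=\frac{\mu^2}\rho+\frac{(z'-\mu)^2+(z''-\mu)^2}\varepsilon\le2+\frac{\zeta\varepsilon}\rho\le2+\zeta .$$

If no gap is linked, convexity in $\alpha$ bounds the root term by $2+\zeta\alpha/\rho$. Every other visit starts a run, and there is at least one, so the total is at most $k$.

If the root pair is linked, completing the square shows that the root term equals

$$q(z',z'')+\frac{(1+\rho)(\rho-r)}{\varepsilon(1+r)}\Big(f-\frac{z'+z''}{1+\rho}\Big)^2 .$$

The second summand is at most $\gamma$ times its value at $r=0$. So the root term is at most $(1-\gamma)q(z',z'')+\gamma\Gamma\le2+\gamma\zeta$. Every other term is at most $1-\gamma\zeta$, and again the total is at most $k$.

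**Step 3: chains.** In a *chain*, the visits form consecutive blocks, each with a basic matrix. Neighbouring blocks share one visit, a *hinge*, and $R_{ij}=R_{il}R_{lj}$ whenever a hinge $l$ lies between $i$ and $j$. This is conditional independence across each hinge.

Start from the block containing the cross-over gap. If there is no cross-over, start from the first block in the outward direction. By Steps 1 and 2, this block contributes at most its number of visits to $Q$. Each further block adds $Q_{\rm block}(z)-z_0^2$, where $z_0$ is the entry at its inner hinge. It suffices to bound this by $j-1$, where $j$ is the size of the block. By symmetry, consider a block of intervention visits.

If $z$ is constant on the block, the addition is $z_0^2\{Q_{\rm block}(\mathbf 1)-1\}\le j-1$. Otherwise let $y$ be the hinge's column of the block's matrix, which starts at 1 and is non-negative and non-increasing. The vector $z+(1-z_0)y$ is non-increasing, starts at 1 and lies in $[\ell,1]$, so it is admissible. Therefore

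$$Q_{\rm block}(z)-z_0^2=Q_{\rm block}\big(z+(1-z_0)y\big)-1\le j-1 .$$

The Proposition thus holds for chains, and by addition for direct sums of chains.

**Step 4: every decaying correlation is an average of direct sums of chains.** A distribution with mean $\rho$ is a mixture of distributions with mean $\rho$ on at most two points. A one-point distribution gives a basic matrix, so let $\pi$ have two points. Then $\rho_h=e^\top M^he$, where $e=(1,0)^\top$ and $M$ is a symmetric, non-diagonal $2\times2$ matrix with eigenvalues in $[0,1]$ and $M_{11}=\rho$.

For $0<\omega\le1$ put $\Omega=\operatorname{diag}(1,\omega)$ and $D=\Omega^{-1}M\Omega^{-1}$. The larger eigenvalue of $D$ is at most 1 at $\omega=1$ and tends to infinity as $\omega\to0$. Choose $\omega$ to make it 1. The other eigenvalue, $r$, lies in $[0,\rho]$, since $D$ is positive semidefinite and $D_{11}=\rho$.

Let $H$ be the projection on the leading eigenvector of $D$, and put $G_y=yI+(1-y)H$ and $E=ee^\top$. Then

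$$D^h=G_{r^h},\qquad G_yG_{y'}=G_{yy'},\qquad e^\top He=\frac{\rho-r}{1-r}=\alpha,\qquad\Omega^2=\omega^2I+(1-\omega^2)E.$$

If the gaps between visits have lengths $h_1,\dots,h_{k-1}$, then for $i<j$,

$$R_{ij}=e^\top N_i\,\Omega^2N_{i+1}\cdots\Omega^2N_{j-1}\,e,\qquad N_i=D(\Omega^2D)^{h_i-1}. \tag{A7}$$

Expand each $\Omega^2$ inside $N_i$, and use $ED^hE=(e^\top D^he)E$. This expresses $N_i$ as a convex combination of 0, $D^{h_i}$, and matrices $D^hED^{h'}$ with $h,h'\ge1$. Since $HEH=\alpha H$,

$$D^hED^{h'}=r^hED^{h'}+(1-r^h)r^{h'}HE+(1-r^h)(1-r^{h'})\alpha H .$$

So $N_i$ is a convex combination of matrices of the forms $0$, $G_y$, $EG_y$ and $G_yE$, with $0\le y\le r$.

Now choose one of these matrices at random for each gap, and choose $I$ or $E$ for the $\Omega^2$ at each interior visit, independently and with the probabilities just found. Each factor appears at most once in an entry (A7), so the resulting random matrix has expectation $R$. In this random matrix:

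- a factor 0 splits the visits into uncorrelated groups;
- a factor $E$ next to a visit makes that visit a hinge, because $E=ee^\top$ and $Ee=e$;
- between hinges the entries are $e^\top G_{y_i}\cdots G_{y_{j-1}}e=\alpha+(1-\alpha)y_i\cdots y_{j-1}$, so the blocks are basic.

It is therefore a direct sum of chains. Step 3 and the convexity of $Q$ in $R$ prove the Proposition. ∎

### *A.5 Proof of Theorem 1*

**(a)** We have $a_T=\Delta-1>2\sqrt\varepsilon-1$, so (6) gives $\ell\le a_T+2\lambda$.

Take a sequence whose last control visit is in period $t_0$ and whose first intervention visit is in period $t_1$. If $b_{t_0}\le a_{t_1}$, put $b=b_{t_0}$ and $a=a_{t_1}$. Then $[b,a]$ is short, being contained in $[b_{t_1-1},a_{t_1}]$. Otherwise let $a=b$ be the point of $[a_{t_1},b_{t_0}]$ nearest to zero. If only one condition occurs, simply use $a=a_{t_1}$ or $b=b_{t_0}$. Define

$$z_t=\max\{a_t,\min(a,\ell)\}\ \text{ at intervention visits},\qquad z_t=\min\{b_t,\max(b,-\ell)\}\ \text{ at control visits}.$$

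These entries lie in their bands, because $\ell\le a_T+2\lambda$ and, by centrosymmetry, $-\ell\ge b_1-2\lambda$. The intervention entries all equal $a$ if $a<\ell$, and are otherwise non-increasing in $[\ell,a]$. The control entries behave symmetrically.

When both conditions occur, all entries lie in $[\ell,1]$ if $b>\ell$, in $[-1,-\ell]$ if $a<-\ell$, and in $[b,a]$ otherwise. So $z$ is admissible in every case. By the Proposition every sequence passes, and Lemma 1 gives optimality.

For uniqueness, let $\lambda=0$ and let (6) be strict. Then $a_T>\ell$ and $z$ is the edge vector. We claim that $Q(z)<k$ for every sequence outside the staircase.

- For a single visit this holds because its entry has modulus less than 1.
- If a condition occurs twice, its outermost entry can be moved slightly in either direction without losing admissibility.
- If there are just two visits, under different conditions in non-adjacent periods, the same is true of the control entry.

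In the last two cases the claim follows from strict convexity of $Q$ in $z$. Equality in (2) and (A4) now forces an optimal design to use only staircase sequences, with coefficients proportional to $R^{-1}z$ in each. Unbiasedness fixes these as $\pm w_t$, and (3) fixes the allocation.

**(b)** Consider the sequence $(1,\mathrm X,\dots,\mathrm X,1)$. If (6) fails, its bands force $z_1\ge1$ and $z_T<\rho-\sqrt{1-\rho^2}$. Then $q(z_1,z_T)>2$, and the sequence fails.

**(c)** Let $x_{\boldsymbol s}$ have the stated signs, and let $z$ be the edge vector. If both conditions occur, replace all its intervention entries by $a_{t_1}$ and all its control entries by $b_{t_1-1}$. Otherwise replace all entries by 1 (intervention) or $-1$ (control). This cannot decrease $x_{\boldsymbol s}^\top z$, and the new entries lie in a short interval. Lemma 3 gives $x_{\boldsymbol s}^\top z\le\sqrt{k\,x_{\boldsymbol s}^\top R_{\boldsymbol s}x_{\boldsymbol s}}$. Summing, and using $\sum_{\boldsymbol s}\|x_{\boldsymbol s}\|_1=2$, we obtain $L\ge\Delta+2\lambda$.

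For unrestricted signs, the vector with entries $\sqrt\varepsilon$ at intervention visits and $-\sqrt\varepsilon$ at control visits is admissible. The Proposition, together with $\sum_{\boldsymbol s}\|x_{\boldsymbol s}\|_1\ge2$, gives $L\ge2\sqrt\varepsilon+2\lambda$ in the same way. Summing (A2) gives $(T-1)(\Delta-2\sqrt\varepsilon)\le2-\Delta$, so $\Delta\le2\sqrt\varepsilon+2/T$. ∎

**The thresholds.** By (A4), when $\lambda=0$ the number $\Delta$ is the minimum of $L$ over staircase estimators with non-negative period weights. So it is continuous and non-increasing in $\rho$, while the right side of (6) is strictly increasing. Also, (A2) shows that $\Delta$ decreases strictly with $T$, and by (c) its limit is $2\sqrt\varepsilon$. The stated properties of $\rho_T^*$ follow.

### *A.6 Proof of Theorem 2*

When $\rho_h=\rho^h$, appending a visit with entry $z'$, at distance $h$ outward from an end visit with entry $z$, adds $(z'-\rho^hz)^2/(1-\rho^{2h})$ to $Q$. This is at most $v$ exactly when $|z'-\rho^hz|\le g_h$.

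**Sufficiency.** Call an intervention entry $z$ in period $t$ *safe* if it lies in its band and $\rho^hz-g_h\le a_{t+h}+2\lambda$ for $1\le h\le T-t$. By (7), $a_t$ is safe.

If $z$ is safe in period $t$, then $z'=\max(a_{t+h},\rho^hz-g_h)$ is safe in period $t+h$, because $g_{h+h'}\le\rho^{h'}g_h+g_{h'}$. Also $|z'-\rho^hz|\le g_h$, by (7) and $z\ge a_t$. So from a safe entry we can continue outward, adding at most $v$ per visit. The mirror statement holds for control visits.

A sequence with one condition therefore passes, since $a_t^2,b_t^2\le C_1$. Otherwise it is enough to find safe entries with $Q\le C_2$ at the last control visit $t_0$ and the first intervention visit $t_1=t_0+h$. Write $b=b_{t_0}$ and $a=a_{t_1}$.

- If $a<\rho^hb$, use $b$ and $\max(a,\rho^hb-g_h)$. The latter is safe, as it lies between $a$ and the safe value $\max(a,\rho^ha_{t_0}-g_h)$. Here $Q\le C_1+v=C_2$.
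- The case $b>\rho^ha$ is the mirror image.
- Otherwise use $b$ and $a$. Both $a-yb$ and $ya-b$ are non-negative at $y=\rho^h$. Hence $a\ge b$, and both are non-negative on $[\rho^h,1]$. The derivative of the pair's $Q$ with respect to its correlation $y$ is $2(a-yb)(ya-b)/(1-y^2)^2\ge0$. So $Q\le q(b,a)\le q(b_{t_1-1},a)=C_2$, using $b_{t_1-1}\le b\le\rho a$.

**Necessity.** Suppose (7) fails at $(t,h)$. Take the staircase sequence whose intervention visit is in period $t$, with $k$ visits, and append an intervention visit in period $t+h$. By the signs in (A3), the edge vector minimises $Q$ over the bands of the original sequence, where the minimum is $C_k$.

If the left inequality fails, the new visit adds more than $v$ at every point of the bands. The extended sequence fails.

If the right inequality fails, then $\rho^ha_t<a_{t+h}<a_t$, so $a_t>0$. The edge vector $z$ of the extended sequence has $Q(z)>C_k+v$. The vector $R^{-1}z$ is positive at the new visit and negative at the control visit, if there is one. For $t>1$ its component in period $t$ is

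$$\frac{a_t-\rho b_{t-1}}{1-\rho^2}-\frac{\rho^h(a_{t+h}-\rho^ha_t)}{1-\rho^{2h}}\ \ge\ \frac{a_t}{1+\rho}-\frac{\rho^ha_t}{1+\rho^h}\ >\ 0 .$$

For $t=1$ the first term is $a_1$, and the same bound holds. So $z$ minimises $Q$ over the bands, and again the sequence fails. Lemma 1 applies in both cases.

**Condition (8).** The left inequality of (7) holds because $|a_t|\le\sqrt{C_1}\le\lambda$. For the right inequality, put $\Delta'=\sqrt{C_2(1-\rho^2)}/\rho$. Since $\rho\ge5/6$ and $C_2\le2C_1$, we have $\Delta'\le\sqrt{C_1}$. Define

$$a'_t=\tfrac12\Delta'\{1+(T+1-2t)\varepsilon\},\qquad b'_t=a'_t-\Delta'.$$

As $(T-1)\varepsilon\le1$, we have $-\Delta'\le b'_t\le0\le a'_t\le\Delta'$. Also $a'_{t+1}-b'_t=\rho\Delta'$. So $(b'_t,a'_{t+1})$ lies on the segment joining $(0,\rho\Delta')$ and $(-\rho\Delta',0)$, at both ends of which $q=C_2$.

These entries therefore give $Q\le C_k$ in every staircase sequence, and Cauchy–Schwarz gives $\Delta'=\sum_tw_t(a'_t-b'_t)\le\Delta$. Now (4) yields $a_{t+1}\le\rho(a_t-\Delta)+\rho\Delta'\le\rho a_t$. Hence $a_{t+h}-\rho^ha_t\le0$. ∎

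### *A.7 Proof of Theorem 3*

Write $n=T-1$. Fix $\nu\ge0$ and $\chi>0$, take $\rho_h=(1-\nu\eta)(1-\chi\eta/2)^h$, and let $\eta\to0$.

If $x$ sums to zero, then $x^\top Rx/\eta\to V(x)$. Here $V(x)$ is the variance of the contrast $x$ for independent noise of variance $\nu$ plus a random walk with variance $\chi$ per period. Splitting (A1) as in (A6) also gives $\limsup\eta Q(z)\le Q_0(z)$, where

$$Q_0(z)=\min_u\Big\{\sum_i\frac{(z_i-u_i)^2}\nu+\sum_i\frac{(u_{i+1}-u_i)^2}{\chi h_i}\Big\},$$

the $h_i$ are the gaps, and $u=z$ if $\nu=0$. We use two consequences.

**(I)** Suppose that, for some numbers $\beta_t$ and $\theta_1$, the vector $z_t=\beta_t+\theta_1s_t$ has $Q_0(z)\le k$ in every sequence with $k\le K$ visits. As in Lemma 1, every design with at most $K$ visits per cluster then has $L\ge\{\theta_1-o(1)\}\sqrt\eta$.

**(II)** Let $\theta_0$ be the minimum of $\sum_{\boldsymbol s}\sqrt{k(\boldsymbol s)V(x_{\boldsymbol s})}$ over unbiased coefficients that sum to zero within each sequence. Then some design has $L\le\{\theta_0+o(1)\}\sqrt\eta$. This is a convex, homogeneous problem with linear constraints, so there are Lagrange multipliers $\beta_t$ such that $z_t=\beta_t+\theta_0s_t$ satisfies

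$$x^\top z\le\sqrt{kV(x)} \tag{A8}$$

for every sequence and every $x$ summing to zero. For these multipliers write $\delta_t=\beta_t-\beta_{t+1}$.

It suffices to find $\theta_1$ as in (I) with $\theta_0<\theta_1$.

**(a)** Take $K=2$, $\nu=0$ and $\chi=2$. In (I), use $\theta_1=2+2/\sqrt n$ and $\beta_t=-2t/\sqrt n$. Entries $h$ periods apart differ by at most $\max(2,2h/\sqrt n)\le2\sqrt h$, as required.

In (II), the two-visit staircase sequences give $\theta_0-\delta_t\le2$, and $(0,\mathrm X,\dots,\mathrm X,0)$ gives $\sum\delta_t\le2\sqrt n$. If $\theta_0\ge\theta_1$, these force $\theta_0=\theta_1$ and $\delta_t=2/\sqrt n$ for all $t$. But then $(0,1,\mathrm X,\dots,\mathrm X,1)$ has

$$\max_x\frac{(x^\top z)^2}{V(x)}=2+\frac{2(n-1)}n>3$$

when $n\ge3$, contradicting (A8).

**(b)** Take $\nu=1$ and $\chi=3/n$, and put $J=\sqrt{4+6/n}$ and $e_0=2/J$. We will choose $\xi>0$ small, depending on $K$, and then $n$ large.

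*Verification of (I).* Use $\theta_1=J+(3+\xi)/n$ and $\beta_t=-(3+\xi)t/n$. Given a sequence, choose $\tau\in\{0,\dots,T\}$ so that its control visits have $t\le\tau$ and its intervention visits have $t>\tau$. Extend $z$ to all periods accordingly. Define $u_t=z_t-e_t$, where

$$e_t=e_0-\tfrac32y_t,\quad y_t=\frac{t-\tau-1}n\quad(t>\tau);\qquad e_t=-e_0+\tfrac32y_t,\quad y_t=\frac{\tau-t}n\quad(t\le\tau).$$

Then $|e_t|\le1$. By Cauchy–Schwarz, the second sum in $Q_0$ is at most the same sum taken period by period between the extreme visits. The cross-over contributes $2(1-e_0^2)$ to this, and every other increment contributes $(\frac32+\xi)^2/(3n)$. Adding the best constant to $u$ reduces the first sum by $(\sum e_t)^2/k$, where the sum is over visits. Collecting terms,

$$Q_0(z)-k\ \le\ \sum_{\rm outer}y_t\Big\{\xi'-\tfrac94(1-y_t)\Big\}-\Sigma-\frac1k\Big(\sum e_t\Big)^2 .$$

Here $\xi'=3(1-e_0)+\xi+\xi^2/3$. The first sum is over the outermost visit under each condition that occurs, and $\Sigma$ is the sum of $1-e_t^2$ over all other visits.

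If each outermost $y_t$ is at most $1-\xi'$, the right side is non-positive. Otherwise one of them exceeds $1-\xi'$, and its residual has $|e_t|=\frac12+O(\xi')$. The other, if present, is below $\xi'$, and has $|e_t|=1+O(\xi')$. Every remaining residual is within $1-e_t^2$ of an integer. Hence $|\sum e_t|\ge\frac12-\Sigma-O(\xi')$.

For small $\xi'$, therefore, either $\Sigma\ge\frac14$ or $|\sum e_t|\ge\frac15$. In both cases the right side is at most $2\xi'-1/(25K)$. This is negative for small $\xi$ and all large $n$, so (I) holds.

*Proof that $\theta_0<\theta_1$ for large $n$.* Suppose instead that $\theta_0\ge\theta_1$. By (A8), the staircase sequences give $\delta_t\ge\theta_0-J\ge(3+\xi)/n$, and $(0,\mathrm X,\dots,\mathrm X,0)$ gives $\sum\delta_t\le\sqrt{10}$.

Fix an integer $j>1/(8\xi)$. Among the first $\lfloor\sqrt n\rfloor$ disjoint windows of $2j$ periods, there is one on which $\beta_t$ varies by $O(n^{-1/2})$. Consider the sequence with $j$ control visits and then $j$ intervention visits in this window, and one more intervention visit in period $T$. Give these the coefficients $-1+1/(4j)$, $1+1/(4j)$ and $-\frac12$ respectively, which sum to zero. As $n\to\infty$,

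$$x^\top z\ge(j-\tfrac14)\theta_0+\tfrac12(3+\xi)-o(1)\ge2j+1+\tfrac12\xi-o(1),\qquad V(x)=2j+1+\frac1{8j}+o(1).$$

Thus $\sqrt{(2j+1)V(x)}\le2j+1+1/(16j)+o(1)$, which contradicts (A8) for large $n$. ∎
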